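# Unreachable targets for neural field equations with constant-in-time inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-in-time input can steer a linear Amari-type neural field between any two states in time $T$, provided the spectrum of the drift avoids $2\pi i\mathbb Z/T$. Tamekue and Ching imposed this condition on the derivative of a nonlinear drift and left open whether a steering input then exists. We show that in $L^p(\mathbb R^d)$, $1<p<\infty$, it need not exist, even when the condition holds at every state and for every horizon. Given $T_0>0$, we construct a field with a logistic transfer function of large threshold, and a smooth compactly supported target, such that every constant input in $L^p$ applied from rest misses the target by a fixed distance at all times $T\ge T_0$. For $d\ge2$ and any regular saturating transfer function that vanishes below a positive threshold, we construct a field in which exact reachability at any time $T\ge T_0$ is undecidable, and in which the norm of the steering input has no computable bound. The kernels are smooth and compactly supported in a half-space, so they are not even. In both fields, inputs with two steps of arbitrarily prescribed lengths reach every target.

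**Key words.** Nonlinear control, neural field equations, constant inputs, spectral condition, step controllability, undecidability.

**MSC codes.** 93B05, 93C20, 92C20, 45K05, 03D35.

## 1. Introduction

Neural field equations, which go back to Wilson and Cowan [18] and Amari [2], treat cortical tissue as a continuum of interacting neurons. A static visual stimulus or a direct-current electrode enters such a model as an input that depends on position but not on time. We ask which activity patterns an input of this kind can produce in the equation

$$
\partial_t a=-\alpha a+\mu\,\omega*f(a)+I,\qquad a(0)=a_0,\qquad (t,x)\in[0,T]\times\mathbb R^d. \tag{NF}
$$

Here $\alpha>0$ is the decay rate, $\mu>0$ the coupling strength, $\omega$ the connectivity kernel and $f$ the transfer function. The drift and its derivative are

$$
N(a)=-\alpha a+\mu\,\omega*f(a),\qquad DN(a)v=-\alpha v+\mu\,\omega*(f'(a)v).
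$$

Tamekue, Prandi and Chitour [15] studied this question over short horizons. Put $\mu_0=\alpha/(\|f'\|_\infty\|\omega\|_1)$. Tamekue and Ching [14, Theorem 2.4] proved that a constant input joins any two states of $L^p$ in two regimes: for every $T$ if $\mu<\mu_0/2$, and for $T$ below an explicit bound if $\mu\ge\mu_0$. For linear $f$ they observed that it is enough to have

$$
\sigma(DN(a))\cap\tfrac{2\pi i}{T}\mathbb Z=\emptyset. \tag{SC}
$$

To carry this criterion over to nonlinear $f$, they impose (SC) at the initial state, at the target, or at an image of one of these under the free flow. Whether an exact steering input then exists is left open in [14, Remark 2.17].

We show that the criterion does not extend to $L^p$, $1<p<\infty$, whichever states are tested. In each example below the kernel is supported in a half-space, the initial state is $0$, and (SC) holds for all $a\in L^p$ and all $T>0$.

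- For an explicit unbounded $f$ and $d=1$, every $\mu>\mu_0$ admits unreachable targets at every large horizon (Proposition 2.3).
- For steep sigmoids and any $T_0>0$, a suitable kernel admits one target that is missed by a fixed distance at all horizons $T\ge T_0$ (Theorem 2.5 and Corollary 2.6).
- For $d\ge2$ and saturating $f$ with a firing threshold, a suitable kernel makes exact reachability at any $T\ge T_0$ undecidable (Theorem 2.8). Thus no algorithmic test characterizes the reachable targets.

In the last two examples, one switch of the input at any prescribed time restores exact controllability (Proposition 2.9).

The mechanism is spatial. Once the input is eliminated, a kernel supported in $\{x_1>0\}$ turns the steering problem into a recursion in $x_1$, whose states are functions of time. The target starts the recursion. If it launches a pulse that never dies, the only candidate input fails to decay at infinity. The spectrum of $DN(a)$ does not detect this. The main difficulty is to keep a pulse alive for all horizons with a single kernel, because the recursion erases constants and forces every potential away from the target to vanish at $t=0$ and $t=T$.

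To our knowledge, the only obstruction recorded for fully actuated models of this type is linear resonance, which (SC) excludes; see [13, Remark III.1], and [9] for its origin in sampled control. Bombach and Ragni [4] study the different problem of stabilization by inputs confined to a subset. Our examples are close in spirit to counterexamples to the Markus–Yamabe conjecture [5], where pointwise spectral information fails to give global stability. Turing machines have been simulated by recurrent networks [11] and by neural fields with inhomogeneous kernels [3]. Those computations take unbounded time, whereas here the horizon is fixed and the computation unfolds in space.

Several ingredients are borrowed. The elimination of a constant parameter follows the numerical-analytic method [10]. The regeneration of a pulse from layer to layer is the idea of a synfire chain [1, 7]. Our approximation lemma adapts Cybenko's duality argument [6]. The storage of many connections in one convolution, with cross-talk removed by a threshold, is the idea of the correlograph [17].

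Section 2 states the results, Section 3 discusses their scope, and Section 4 concludes. Appendix A contains the proofs. The construction behind the two theorems is in Appendix B.

**Notation 1.1.** We write $\|\cdot\|_p$ for the norm of $L^p=L^p(\mathbb R^d)$, $p'$ for the conjugate exponent, $B(x,R)$ for an open ball, and $\mathbf e_1,\dots,\mathbf e_d$ for the canonical basis. For $I\in L^p$, we denote by $a_I\in C([0,\infty);L^p)$ the solution of (NF) with $a_0=0$. It exists and is unique because $N$ is globally Lipschitz.

**Assumptions 1.2.** The transfer function $f\in C^2(\mathbb R)$ is nondecreasing and nonconstant, $f(0)=0$, and $f',f''$ are bounded. The kernel $\omega$ belongs to $C_c^\infty(\mathbb R^d)$. We call it *one-sided* if $\operatorname{supp}\omega\subset\{x_1\ge\delta_\omega\}$ for some $\delta_\omega>0$.

These assumptions imply those of [14], once the factor $\|f'\|_\infty$ is moved from $f$ to $\mu$.

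## 2. Main Results

We first show that one-sided kernels make (SC) easy to satisfy. We then give the examples, and finally a matching positive result.

**Definition 2.1.** A target $a_1$ is *reachable in $L^p$ at time $T$* if $a_I(T)=a_1$ for some constant-in-time $I\in L^p$. The best possible endpoint error is

$$
\Delta_p(a_1,T)=\inf_{I\in L^p}\|a_I(T)-a_1\|_p .
$$

No bound is imposed on the size of $I$. A lower bound on $\Delta_p$ therefore applies to every method of synthesis.

### 2.1. The spectral condition and a first example

The next two propositions are proved in Sections A.2 and A.3.

**Proposition 2.2.** *Let $\omega$ be one-sided and $1<p<\infty$. For every $a\in L^p$,*

$$
\sigma(DN(a))\subset\{\lambda\in\mathbb C:\ |\lambda+\alpha|\le\mu f'(0)\|\omega\|_1\}.
$$

*In particular, if $\mu f'(0)\|\omega\|_1<\alpha$, then (SC) holds for all $a\in L^p$ and $T>0$.*

**Proposition 2.3.** *Let $d=1$ and $f(s)=s-\tanh s$. Let $\omega\ge0$ be one-sided and nonzero, and let $\mu>\mu_0$. For every sufficiently large $T$ there are $a_1\in C_c^\infty(\mathbb R)$ and $\varepsilon>0$ such that $\Delta_p(a_1,T)\ge\varepsilon$ for all $p\in[1,\infty)$.*

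Here $f'(0)=0$, so $\sigma(DN(a))=\{-\alpha\}$ at every state when $1<p<\infty$. Hence, for every ratio $\mu/\mu_0>1$, the restriction on the horizon in [14, Theorem 2.4] cannot be replaced by (SC). This example uses the linear growth of $f$, and its target depends on $T$. We now remove both features.

### 2.2. One target that is missed at all horizons $T\ge T_0$

**Definition 2.4.** A *threshold function* is a bounded nondecreasing function $f_0$, possibly discontinuous, which vanishes on $(-\infty,\theta)$ and is positive on $(\theta,\infty)$ for some $\theta>0$. A function $f$ is *$\varepsilon$-close* to $f_0$ if

$$
f_0(s-\varepsilon)-\varepsilon\le f(s)\le f_0(s+\varepsilon)+\varepsilon\qquad\text{for all }s\in\mathbb R .
$$

The following theorem is proved in Section A.4.

**Theorem 2.5.** *Let $d\ge1$ and $\alpha,\mu,T_0>0$, and let $f_0$ be a threshold function. There are a one-sided kernel $\omega$, a target $a_1\in C_c^\infty(\mathbb R^d)$ and $\varepsilon>0$ with the following property. If $f$ satisfies Assumptions 1.2 and is $\varepsilon$-close to $f_0$, then*

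$$
\Delta_p(a_1,T)\ge\frac{\varepsilon}{\|f'\|_\infty}\qquad\text{for all }T\ge T_0\text{ and }p\in[1,\infty).
$$

The theorem applies to the logistic family used in the simulations of [14],

$$
f_\vartheta(s)=\frac1{1+e^{-s+\vartheta}}-\frac1{1+e^{\vartheta}},
$$

when $\vartheta$ is large.

**Corollary 2.6.** *Let $d\ge1$ and $\alpha,T_0>0$. There are a one-sided kernel $\omega$, a function $a_1\in C_c^\infty(\mathbb R^d)$ and $c>0$ such that, for all large $\vartheta$, the field with $f=f_\vartheta$ and $\mu=\vartheta$ has both of these properties.*

1. *$\mu f'(0)\|\omega\|_1\le\alpha/4$. Hence (SC) holds for all $T>0$ and $a\in L^p$, $1<p<\infty$.*
2. *$\Delta_p(\vartheta a_1,T)\ge c$ for all $T\ge T_0$ and $p\in[1,\infty)$.*

*Proof.* Apply Theorem 2.5 with $\mu=1$ and $f_0=\mathbf 1_{[1,\infty)}$. The function $a/\vartheta$ solves (NF) with coupling $1$ and transfer function $s\mapsto f_\vartheta(\vartheta s)$. This function has maximal slope $\vartheta/4$, and it is $\varepsilon$-close to $f_0$ for large $\vartheta$. This gives item 2 with $c=4\varepsilon$. Item 1 follows from $f_\vartheta'(0)\le e^{-\vartheta}$ and Proposition 2.2. ∎

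**Remark 2.7.** By [14, Theorem 2.16], the implicit synthesis equation [14, (2.23)] is equivalent to exact steering. Corollary 2.6 thus gives a negative answer, for $2\le p<\infty$, to the existence question of [14, Remark 2.17]. The equation has no solution for an open set of targets, whenever the input acts for a time $\tau\ge T_0$.

### 2.3. Undecidability of exact reachability

One might hope to replace (SC) by a finer test that identifies the reachable targets. The next theorem, proved in Section A.5, rules this out already in the plane.

**Theorem 2.8.** *Let $d\ge2$ and $\alpha,\mu,T_0>0$, and let $f$ be a threshold function satisfying Assumptions 1.2. There are a one-sided kernel $\omega$, a finite family $(A_q)_{q\in Q}\subset C_c^\infty(\mathbb R^d)$, a length $\ell>0$ and an undecidable set $\mathcal H$ of words over $Q$ with the following properties. To a word $\mathbf q=q_1\cdots q_k$ associate the target*

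$$
a^{\mathbf q}=\sum_{j=1}^kA_{q_j}(\cdot-j\ell\mathbf e_2).
$$

*Then, for every $T\ge T_0$ and $p\in[1,\infty)$:*

1. *$a^{\mathbf q}$ is reachable in $L^p$ at time $T$ if and only if $\mathbf q\in\mathcal H$.*
2. *For $\mathbf q\in\mathcal H$, the steering input $I^{\mathbf q}\in L^p$ is unique and belongs to $C_c^\infty(\mathbb R^d)$.*
3. *No computable function of the length of $\mathbf q$ bounds $\|I^{\mathbf q}\|_p$ on $\mathcal H$.*

In this field $\sigma(DN(a))=\{-\alpha\}$ for all $a\in L^p$, $1<p<\infty$, and $\|a^{\mathbf q}\|_p$ grows at most linearly with the length of $\mathbf q$.

### 2.4. Two steps of any lengths suffice

A waiting period followed by a short constant step reaches every target, by [14, Theorem 2.4]. The next proposition, proved in Section A.6, shows that in our saturating examples neither step has to be short. The kernel need not be one-sided here.

**Proposition 2.9.** *Let $f$ be bounded, $2\mu f'(0)\|\omega\|_1<\alpha$ and $1\le p<\infty$. For all $a_0,a_1\in L^p$ and $\tau_1,\tau_2>0$, there is an $L^p$-valued input, constant on $(0,\tau_1)$ and on $(\tau_1,\tau_1+\tau_2)$, that steers $a_0$ to $a_1$.*

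For the fields of Corollary 2.6 and Theorem 2.8, controllability at a time $T\ge T_0$ therefore requires exactly two steps.

## 3. Comments on the examples and perspectives

The restrictions $T\ge T_0$ and $p<\infty$ are both needed. For a fixed field, every target is reachable at short horizons, by the contraction argument of [14, Theorem 2.4]. If $f$ is a threshold function and $\omega$ is one-sided, equation (A.1) below can be solved from left to right for any smooth compactly supported target. The resulting input is bounded, so it is admissible for $p=\infty$. What can fail is its decay.

The kernels in the two theorems are designed for the purpose, and we make no claim about even kernels such as the Mexican hat. Theorem 2.8 concerns exact reachability of individual targets. It does not address approximate reachability, the case $d=1$, or the problem of deciding whether a given field is controllable.

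We also record a lower bound at short horizons. If $f'(0)=0$ and $a_0=0$, the forward nominal-state input of [14] is $I=\alpha a_1/(1-e^{-\alpha T})$. Duhamel's formula gives $a_I(sT)=sa_1+O(T)$ in $L^p$, uniformly for $s\in[0,1]$, and then

$$
a_I(T)-a_1=\mu T\,\omega*\int_0^1f(sa_1)\,ds+O(T^2).
$$

For the field of Proposition 2.3 and any nonzero $a_1\ge0$, the leading term is nonzero. For such a fixed target the error has exact order $T$, rather than the order $T^2$ stated in [14, Theorem 2.19]. Our proofs do not use that estimate.

## 4. Conclusion

In $L^p$, $1<p<\infty$, the spectral criterion for linear neural fields does not extend to general nonlinear fields. With one-sided kernels it can hold everywhere while a localized target stays out of reach at all horizons $T\ge T_0$. For $d\ge2$, exact reachability can even be undecidable. A theory of constant inputs over long horizons therefore needs further hypotheses on the kernel or on the transfer function.

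## Appendix A. Proofs of the main results

After rescaling time and absorbing $\mu/\alpha$ into $\omega$, we assume $\alpha=\mu=1$ in both appendices. Sections A.4 and A.5 use Appendix B, which relies only on Section A.1.

### A.1. Elimination of the input

We identify functions on $[0,T)$ with functions on $\mathbb T=\mathbb R/T\mathbb Z$, and set

$$
Kv(t)=\int_0^\infty e^{-s}v(t-s)\,ds,\qquad Gv=Kv-Kv(0),\qquad \psi(t)=\frac{1-e^{-t}}{1-e^{-T}}\quad(0\le t\le T).
$$

Since $\partial_tK=\operatorname{Id}-K$, the function $y=Gv$ is the unique absolutely continuous function such that $y(0)=y(T)=0$ and $\dot y+y-v$ is constant. The operator $G$ annihilates constants, commutes with spatial convolutions, and has norm at most $2$ for the supremum in time. Also $G^nv=K^nv-K^nv(0)$.

The function $\dot\psi+\psi$ is constant. Hence $a\in C([0,T];L^p)$ solves (NF) for some constant $I\in L^p$, with $a(T)=b$, if and only if

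$$
a=(1-\psi)a_0+\psi b+\omega*Gf(a). \tag{A.1}
$$

The input is then

$$
I=a_0+\frac{b-a_0}{1-e^{-T}}-\omega*\big(Kf(a)\big)(0). \tag{A.2}
$$

Now let $p<\infty$, $I\in L^p$ and $a_1\in C_c^\infty$, and put $\tilde a=\psi a_1+\omega*Gf(a_I)$. Convolution with $\omega$ maps $L^p$ continuously into $C_0(\mathbb R^d)$. So $\tilde a$ is continuous and tends to $0$ as $|x|\to\infty$, uniformly in $t$. By (A.1), $a_I-\tilde a=\psi\,(a_I(T)-a_1)$. With $\Omega=\max(\|\omega\|_1,\|\omega\|_\infty)\ge\|\omega\|_{p'}$, Hölder's inequality gives

$$
\tilde a=\psi a_1+\omega*Gf(\tilde a)+\xi,\qquad \|\xi\|_\infty\le2\Omega\|f'\|_\infty\|a_I(T)-a_1\|_p. \tag{A.3}
$$

### A.2. Proof of Proposition 2.2

The function $h=f'(a)-f'(0)$ belongs to $L^p\cap L^\infty$. For $R>0$ write $DN(a)+\operatorname{Id}=A+B$, where

$$
Av=\omega*\big((f'(0)+h\mathbf 1_{|x|>R})v\big),\qquad Bv=\omega*(h\mathbf 1_{|x|\le R}\,v).
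$$

With $s=\max(p,p')<\infty$, the inequalities of Hölder and Young give

$$
\|A\|\le f'(0)\|\omega\|_1+\|\omega\|_{s'}\|h\mathbf 1_{|x|>R}\|_s .
$$

Both operators map functions supported in $\{x_1\ge c\}$ to functions supported in $\{x_1\ge c+\delta_\omega\}$. Every $Bv$ is supported in $\{x_1\ge-R\}$, and $B$ annihilates functions supported in $\{x_1>R\}$. Hence there is $k=k(R)$ such that every product of $A$'s and $B$'s with more than $k$ factors $B$ vanishes. It follows that

$$
\|(A+B)^n\|\le\sum_{j\le k}\binom nj\|B\|^j\|A\|^{n-j}\qquad(n>k),
$$

so $A+B$ has spectral radius at most $\|A\|$. Let $R\to\infty$. ∎

### A.3. Proof of Proposition 2.3

Write $\mathcal Lu(z)=\int_0^\infty e^{-zx}u(x)\,dx$. Since $\mathcal L\omega(0)=\|\omega\|_1>1$, there is $z_0>0$ with $\mathcal L\omega(z_0)=1$. Put $\nu=2\pi/T$. For large $T$, the open mapping theorem gives $z$ with $\operatorname{Re}z>0$ and $\mathcal L\omega(z)=1+i\nu$.

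Set $\rho=(4\Omega)^{-1/2}$ and $\varepsilon=\rho/(4\Omega)$. Let $a_1\in C_c^\infty(0,\infty)$, and suppose that $\|a_I(T)-a_1\|_p\le\varepsilon$. If $|\tilde a|\le\rho$ for $x\le s$, then (A.3) and $|f(y)|\le|y|^3$ give

$$
|\tilde a|\le2\Omega\rho^3+2\Omega\varepsilon=\rho\qquad\text{for }x\le\min(0,s+\delta_\omega).
$$

Since $\tilde a$ tends to $0$ at $-\infty$, induction yields $|\tilde a|\le\rho$ for all $x\le0$.

Let $u(x)=\int_0^Te^{-i\nu t}\tilde a(t,x)\,dt$. The operator $G$ multiplies this Fourier coefficient by $(1+i\nu)^{-1}$, and the coefficient of $\psi$ is $-(1+i\nu)^{-1}$. Since $\tanh$ is bounded, (A.3) gives

$$
(1+i\nu)u-\omega*u=-a_1+O(1),
$$

uniformly in $x$, $a_1$, $I$ and $p$. The same holds with $u\mathbf 1_{x>0}$ in place of $u$, because $|u|\le T\rho$ for $x\le0$. Apply $\mathcal L$ at $z$, which is allowed since $u$ is bounded. The left side becomes zero, so $|\mathcal La_1(z)|\le C$, with $C$ independent of $a_1$, $I$ and $p$. Any $a_1\in C_c^\infty(0,\infty)$ with $|\mathcal La_1(z)|>C$ has the required property. ∎

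### A.4. Proof of Theorem 2.5

We use the terminology of Appendix B. Form an array in which each cell $g$ contains one gate and one set of ignition neurons from Proposition B.5. Let $v_g$ be the sum of their two outputs. Both inputs of the gate in cell $g$ are $v_{g-\mathbf e_1}$. Only the ignition neurons of cell $0$ receive their seeds.

By Proposition B.5 and induction, in every $\varepsilon_1$-run each $v_{n\mathbf e_1}$, $n\ge0$, is a signal at some position $\bar x_n$, with $\bar x_0=0$ and $|\bar x_{n+1}-\bar x_n|\le1$. All other cells are silent. Hence all these runs are $R$-confined for a fixed $R$. Each signal is a fixed linear combination of the rates in its cell, so (B.6) gives $\sum_{i,g}\int|r_{i,g}|=\infty$.

Take $\omega$ and $a_1$ from Proposition B.6, and set $\varepsilon=\varepsilon_1/(1+4\Omega)$. Let $f$ be $\varepsilon$-close to $f_0$, and suppose that

$$
\|f'\|_\infty\|a_I(T)-a_1\|_p\le\varepsilon
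$$

for some $T\ge T_0$ and $I\in L^p$. The function $\bar f=f\mathbf 1_{(\theta/2,\infty)}$ is $\varepsilon$-close to $f_0$, and $|f-\bar f|\le\varepsilon$. Put $r=\bar f(\tilde a)$. This function is bounded and has bounded support, since $\tilde a$ vanishes at infinity. By (A.3),

$$
r=\bar f(\psi a_1+\omega*Gr+\bar\xi),\qquad\|\bar\xi\|_\infty\le4\Omega\varepsilon .
$$

Because $\varepsilon+\|\bar\xi\|_\infty\le\varepsilon_1\le\theta/4$, the number $\mathcal R(t,x,y)=\bar f(y+\bar\xi(t,x))$ is an $\varepsilon_1$-response to $y$. Proposition B.6(b) now gives $\int|r|=\infty$, a contradiction. ∎

### A.5. Proof of Theorem 2.8

*Step 1: a cellular automaton.* We use the standard encoding of a Turing machine [12]. Take a machine with undecidable halting problem that erases its tape before halting. Store in each tape cell its symbol and the state of the head, if present, and let the head disappear on halting. The next contents of two adjacent cells are determined by the present contents of four adjacent cells. Grouping cells in pairs thus gives a finite alphabet $Q\ni0$ and a rule

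$$
s_{n+1,j}=\phi(s_{n,j},s_{n,j+1}),\qquad\phi(0,0)=0 .
$$

A word $\mathbf q$ defines the initial row $s_{0,j}=q_j$, extended by $0$. Let $\mathcal H$ be the set of words for which some row is identically $0$. The halting problem reduces to $\mathcal H$, so $\mathcal H$ is undecidable.

For $q\ne0$ let $\beta_{n,j,q}\in\{0,1\}$ indicate whether $s_{n,j}=q$. The indicator of the symbol $0$ is $1-\sum_{q\neq0}\beta_{n,j,q}$. Since $\phi(0,0)=0$ and $\beta=\beta^2$, each $\beta_{n+1,j,q}$ is a fixed linear combination of products of two bits from the sites $(n,j)$ and $(n,j+1)$.

*Step 2: the array.* Each cell $g$ contains one gate for each such product and one set of ignition neurons for each $q\ne0$. Let $v_{g,q}$ be the corresponding linear combination of gate outputs, plus the output of the ignition set $q$. The inputs of each gate are the two corresponding functions $v_{g',q'}$, with $g'\in\{g-\mathbf e_1,\ g-\mathbf e_1+\mathbf e_2\}$. The ignition set $q_j$ of cell $j\mathbf e_2$ receives its seeds whenever $q_j\ne0$.

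Consider the exact run. Let $v_0$ be the output of a seeded ignition set, and let $v_{n+1}$ be the output of a gate with inputs $(v_n,v_n)$. Each $v_n$ is a signal. By Proposition B.5, a gate with inputs $(\beta v_n,\beta'v_n)$, where $\beta,\beta'\in\{0,1\}$, has output $\beta\beta'v_{n+1}$. By induction,

$$
v_{n\mathbf e_1+j\mathbf e_2,\,q}=\beta_{n,j,q}\,v_n ,
$$

and all other cells are silent. The run is therefore $R$-confined, with $R$ independent of $\mathbf q$ and $T$.

*Step 3: the inputs.* Proposition B.6(a) gives one kernel $\omega$, targets $a^{\mathbf q}$ of the stated form, and for each word a function $r$. Let $n(\mathbf q)\le\infty$ be the number of nonzero rows. By (B.6), $\int|r|\ge c\,n(\mathbf q)$ for a fixed $c>0$.

If $\mathbf q\in\mathcal H$, only finitely many rates are nonzero, so $r$ has bounded support. Then $a=\psi a^{\mathbf q}+\omega*Gr$ satisfies $f(a)=r$ and solves (A.1). The input (A.2) belongs to $C_c^\infty$.

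Conversely, let $a_I(T)=a^{\mathbf q}$ with $I\in L^p$. Then $a_I=\tilde a$ vanishes at infinity, so $f(a_I)$ has bounded support. The uniqueness in Proposition B.6 gives $f(a_I)=r$, and (A.2) determines $I$. The inequalities of Chebyshev and Gronwall give

$$
c\,n(\mathbf q)\le\int|r|\le\|f\|_\infty\theta^{-p}\int_0^T\|a_I(t)\|_p^p\,dt\le C\|I\|_p^p,
$$

with $C$ independent of $\mathbf q$. Thus $\mathbf q\in\mathcal H$, which proves items 1 and 2. A computable bound on $\|I^{\mathbf q}\|_p$ would give one on $n(\mathbf q)$ for $\mathbf q\in\mathcal H$. Running the automaton for that many steps would decide $\mathcal H$. This proves item 3. ∎

### A.6. Proof of Proposition 2.9

We pass through the state $b=M\mathbf 1_B$, where $B=B(0,R)$. It suffices to solve (A.1) from $a_0$ to $b$ in time $\tau_1$, and from $b$ to $a_1$ in time $\tau_2$, for all large $R$ and then all large $M$. We treat the first problem. The second is the same with $\psi$ and $1-\psi$ exchanged.

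Put $T=\tau_1$, $u=(1-\psi)a_0+\psi b$ and $X=C([0,T];L^p\cap L^\infty)$. Since $G$ annihilates constants, $u+y$ solves (A.1) if $y=\Theta_1y+\Theta_2y$, where

$$
\Theta_1y=\omega*G\big[\mathbf 1_{B^c}f(u+y)\big],\qquad\Theta_2y=\omega*G\big[\mathbf 1_B\,(f(u+y)-f(+\infty))\big].
$$

We work in the closed ball of radius $\rho\le1$ of $X$. Outside $B$ we have $|u|\le|a_0|$. So $\|\Theta_10\|_X\le C\|a_0\mathbf 1_{B^c}\|_p$, and $\Theta_1$ has Lipschitz constant at most

$$
2\|\omega\|_1\big(f'(0)+\rho\|f''\|_\infty\big)+C\|a_0\mathbf 1_{B^c}\|_p .
$$

Next, $f'$ is integrable and Lipschitz, so it tends to $0$ at $+\infty$. As $M\to\infty$, we have $u\to+\infty$ almost everywhere on $(0,T)\times B$. Hence $f(u)-f(+\infty)$ and $\sup_{|s|\le1}f'(u+s)$ tend to $0$ in $L^1((0,T)\times B)$. The operator $\omega*G$ is bounded from $L^1((0,T)\times\mathbb R^d)$ to $X$, so $\|\Theta_20\|_X$ and the Lipschitz constant of $\Theta_2$ tend to $0$.

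Choose $\rho$ small, then $R$ large, then $M$ large. The map $\Theta_1+\Theta_2$ is then a contraction of the ball into itself. ∎

## Appendix B. Construction of the kernels

Fix $d$, $T_0$ and a threshold function $f_0$ with threshold $\theta$. Throughout, $T\ge T_0$ is arbitrary, and **all constants, spatial kernels and networks are chosen independently of $T$**. Functions on $\mathbb T\times\mathbb R^d$ are bounded and Borel. When we say that such a function vanishes outside a ball of $\mathbb R^d$, we mean for all $t$.

### B.1. Networks and approximation

Let $0<\varepsilon\le\min(1,\theta/4)$. A number $r$ is an *$\varepsilon$-response* to $y\in\mathbb R$ if

$$
f_0(y-\varepsilon)-\varepsilon\le r\le f_0(y+\varepsilon)+\varepsilon, \tag{B.1}
$$

and if moreover $r=0$ when $y\le\theta/4$. The $\varepsilon$-responses to $y$ form an interval, and they are bounded by $1+\|f_0\|_\infty$.

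A *network* consists of inputs and a finite list of neurons. Neuron $i$ has a *rate* $r_i(t,x)$ and a *potential*

$$
y_i=\sum_j\kappa_{ij}*Gr_j,\qquad\kappa_{ij}\in C_c^\infty(\mathbb R^d),
$$

where $r_j$ ranges over the inputs and the rates of earlier neurons. An *$\varepsilon$-run* is a choice of rates such that each $r_i$ is pointwise an $\varepsilon$-response to $y_i$. The *exact run*, given by $r_i=f_0(y_i)$, is one of them. An *output* is a fixed linear combination of rates.

A rate vanishes wherever its potential does. So if the inputs vanish outside a ball, all rates vanish outside a concentric ball whose radius is larger by a constant.

We use two classical support theorems.

- **Titchmarsh [16].** If two nonzero real Radon measures on $\mathbb R$ have supports bounded below, the infimum of the support of their convolution is the sum of the two infima.
- **Helgason [8, Chapter I].** Let $\nu$ be a compactly supported real measure on $\mathbb R^n$. Suppose that, for every unit vector $\mathbf n$, the image of $\nu$ under $z\mapsto\langle\mathbf n,z\rangle$ vanishes on $(\delta,\infty)$. Then $\nu$ is supported in $\{|z|\le\delta\}$.

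**Lemma B.1.** *Let $\delta,R,\eta>0$, and let $\Gamma\in C(\mathbb R^n)$ vanish on $\{|z|\le\delta\}$. There are $\varepsilon>0$ and finitely many $c_k\in\mathbb R$ and $\lambda_k\in\mathbb R^n$, with $|\lambda_k|\le\theta/\delta$, such that*

$$
\Big|\Gamma(z)-\sum_kc_kr_k\Big|\le\eta
$$

*whenever $|z|\le R$ and each $r_k$ is an $\varepsilon$-response to $\langle\lambda_k,z\rangle$.*

The bound on $\lambda_k$ does not depend on $\eta$. This will keep approximation errors from spreading in space.

*Proof.* For $\varphi\in C_c^\infty(0,\theta/\delta)$, the function $g_\varphi(s)=\int\varphi(u)f_0(us)\,du$ is continuous. Let $\nu$ be a measure on $\{|z|\le R\}$ that annihilates all functions $g_\varphi(\langle\mathbf n,z\rangle)$ with $|\mathbf n|=1$. Let $\nu_{\mathbf n}$ be its image under $\langle\mathbf n,\cdot\rangle$. Then

$$
\int_{(\delta,\infty)}f_0(us)\,d\nu_{\mathbf n}(s)=0\qquad\text{for almost every }u\in(0,\theta/\delta).
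$$

In the variables $\log u$ and $-\log s$, the left side is a convolution with $f_0\circ\exp$, whose support starts at $\log\theta$. Titchmarsh's theorem shows that $\nu_{\mathbf n}$ vanishes on $(\delta,\infty)$. Helgason's theorem then gives $\int\Gamma\,d\nu=0$. By the Hahn–Banach theorem, $\Gamma$ is a uniform limit on $\{|z|\le R\}$ of finite sums of functions $g_\varphi(\langle\mathbf n,z\rangle)$.

It remains to approximate $g_\varphi(s)$ by $\sum_kh\varphi(kh)r_k$, where $r_k$ is an $\varepsilon$-response to $khs$ and $\varepsilon\le h\delta/2$. If $s\le\delta/2$, then $g_\varphi(s)=0$, and $|r_k|\le\varepsilon$ whenever $\varphi(kh)\ne0$. If $s>\delta/2$, then $r_k$ and all values $f_0(us)$ with $kh\le u\le(k+1)h$ lie in

$$
\big[f_0((k-1)hs)-\varepsilon,\ f_0((k+1)hs)+\varepsilon\big].
$$

By telescoping, the lengths of these $O(1/h)$ intervals have a bounded sum. In both cases the error is $O(h)$, uniformly in $s$. ∎

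Consider functions $v$ with $\|v\|_\infty\le2$. A *feature* is an expression $z(v)$ built from terms $\kappa*Gv$, with $\kappa\in C_c^\infty(B(0,2))$, by finitely many operations of two kinds. These are linear combination, and $(z_1,\dots,z_n)\mapsto GP(z_1,\dots,z_n)$ for a polynomial $P$ with $P(0)=0$.

By induction, each feature is bounded and Lipschitz in $x$, uniformly in $v$ and $T$, and it satisfies

$$
|z(v)(t,x)|\le C\sup_{\mathbb T\times B(x,2)}|v|. \tag{B.2}
$$

**Lemma B.2.** *Let $z$ be a feature and $\eta>0$. There are $\varepsilon>0$, a network with input $v$, and an expression $\tilde z=\sum_j\kappa_j*Gr_j$ in its input and rates, with $\kappa_j\in C_c^\infty$, such that $\|\tilde z-z(v)\|_\infty\le\eta$ in every $\varepsilon$-run with $\|v\|_\infty\le2$.*

*Proof.* We argue by induction. Only the case $z=GP(\mathbf z)$, with $\mathbf z=(z_1,\dots,z_n)$, needs proof. Choose a nonnegative mollifier $\kappa$ with $\|\kappa*z-z\|_\infty\le\eta/2$. Approximate $\mathbf z$ by $\tilde{\mathbf z}$ so closely that $|P(\tilde{\mathbf z})-P(\mathbf z)|\le\eta/8$.

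The polynomial $P$ is a uniform limit of continuous functions that vanish near $0$. By Lemma B.1, we can add neurons with potentials $\langle\lambda_k,\tilde{\mathbf z}\rangle$ such that $|P(\tilde{\mathbf z})-\sum c_kr_k|\le\eta/8$ for small $\varepsilon$. Take $\tilde z=\sum c_k\,\kappa*Gr_k$. ∎

### B.2. Regeneration of a pulse

Fix $\chi\in C_c^\infty(B(0,2))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$. Define the features

$$
Y_0=\chi*G^3v,\qquad Y_1=-\chi*G^2v,\qquad Y_{1+j}=(x_j\chi)*G^3v\quad(1\le j\le d),\qquad Z=GY_0 .
$$

Put $F=\partial_tY=(F_0,F_\perp)\in\mathbb R\times\mathbb R^{1+d}$. Since $\partial_tG^n=K^{n-1}-K^n$, the linear map $v\mapsto F$ is bounded uniformly in $T$. Unlike $G$, it commutes with rotations of $\mathbb T$. The next lemma recovers $F$ from features, which is what lets a pulse pass through $t=0$.

**Lemma B.3.** *There are a vector $\mathbf z(v)$ of features, one coordinate of which is $Z$, and a map $\Phi$, independent of $T$ and continuous where that coordinate is nonzero, such that $F=\Phi(\mathbf z(v))$ wherever $Z\ne0$.*

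*Proof.* Write $F_i=D_i+H_i$ with $H_i(x)=F_i(0,x)$. Each $D_i$ is a feature, obtained from $F_i$ by replacing the powers of $K$ with those of $G$. So

$$
W_i=G(Y_0Y_i+D_0Y_i+D_iY_0)
$$

is a feature too. The product $Y_0Y_i$ vanishes at $t=0$ and $t=T$. Hence

$$
Y_0Y_i=G(\partial_t+1)(Y_0Y_i)=W_i+H_0\,GY_i+H_iZ .
$$

Where $Z\ne0$, this gives

$$
H_0=\frac{Y_0^2-W_0}{2Z},\qquad H_i=\frac{Y_0Y_i-W_i-H_0\,GY_i}{Z}.
$$

Take $\mathbf z=(Y_i,D_i,GY_i,W_i)_{0\le i\le d+1}$. ∎

We now compute the kernel of $v\mapsto F$. On $(0,T)$, the kernel of $K$ is the probability density $k(\tau)=e^{-\tau}/(1-e^{-T})$. Its mean is $\tau_*=1-T/(e^T-1)\le\min(1,T/2)$. Its variance $V$ is positive, is continuous in $T$ and tends to $1$ as $T\to\infty$. Thus $\inf_{T\ge T_0}V>0$.

Let $d_1$ and $d_2=Kd_1$ be the kernels of $K-K^2$ and $K^2-K^3$. They have mean zero, and on $(0,T)$ they satisfy $d_1'+d_1=-k$ and $d_2'+d_2=d_1$. Therefore

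$$
d_1(\tau)=k(\tau)(\tau_*-\tau),\qquad d_2(\tau)=\tfrac12k(\tau)\big(V-(\tau-\tau_*)^2\big).
$$

The function $d_2=Kd_1$ is Lipschitz on $\mathbb T$, uniformly in $T$. The equality $d_2(0)=d_2(T)$ gives

$$
V-\tau_*^2=e^{-T}\big(V-(T-\tau_*)^2\big)\le e^{-T}(V-\tau_*^2).
$$

Hence $V\le\tau_*^2\le1$ and $d_2(0)\le0$.

So $F$ is the convolution of $v$, on $\mathbb T\times\mathbb R^d$, with

$$
\Psi=(\Psi_0,\Psi_\perp),\qquad\Psi_0=d_2(\tau)\chi(x),\qquad\Psi_\perp=\big(-d_1(\tau)\chi(x),\ x\,d_2(\tau)\chi(x)\big).
$$

The function $\Psi_0$ is uniformly Lipschitz. The set $\{\Psi_0>0\}$ lies in $(0,T)\times\mathbb R^d$, where $\Psi$ has uniformly bounded first and second derivatives. Write $\zeta=(\tau,x)$ and $\zeta_*=(\tau_*,0)$. On $\{\Psi_0>0\}$,

$$
\frac{\Psi_\perp}{\Psi_0}=\Big(\frac{2(\tau-\tau_*)}{V-(\tau-\tau_*)^2},\ x\Big),\qquad\text{so that}\qquad|\zeta-\zeta_*|\le\frac{|\Psi_\perp(\zeta)|}{\Psi_0(\zeta)}. \tag{B.3}
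$$

Moreover, $\Psi_\perp(\zeta_*)=0$ and $\Psi_0(\zeta_*)\ge V/(2e)$. There are thus $c_0,C_0,w_0>0$ such that

$$
\Psi_0(\zeta)\ge c_0\quad\text{and}\quad|\Psi_\perp(\zeta)|\le C_0|\zeta-\zeta_*|\qquad\text{for }|\zeta-\zeta_*|\le w_0. \tag{B.4}
$$

Fix $\rho=\frac18\min(c_0/C_0,\,1-e^{-T_0})$, and let $0<w\le\min(1/2,T_0/4,w_0/3)$. Write $\mathcal V$ for the volume of a ball of radius $w$ in $\mathbb R^{1+d}$, and put $m=\rho^{d+1}\mathcal V/2$.

A *pulse at position $\bar x$* is a function $u:\mathbb T\times\mathbb R^d\to[0,1]$ with $\int u\ge m$ that vanishes outside a closed ball of radius $w$ centered at some point $(\bar t,\bar x)$.

**Lemma B.4.** *If $w$ is small enough, there are $\delta,\eta_0\in(0,1]$ and continuous $[0,1]$-valued functions $\Gamma$ and $\Gamma_0$ with the following properties.*

1. *$\Gamma$ vanishes on $\{|\mathbf z|\le\delta\}$. If $u$ is a pulse at $\bar x$ and $\|v-u\|_\infty\le\eta_0$, then $\Gamma(\mathbf z(v))$ is a pulse at some $\bar x'$ with $|\bar x'-\bar x|\le1$.*
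2. *$\Gamma_0$ vanishes near $0\in\mathbb R^{1+d}$, and $\Gamma_0\big(\psi(t)\chi(x)(1,x)\big)$ is a pulse at $0$.*

*Proof.* Let $u$ be a pulse carried by the ball $B$, with mass $A\in[m,\mathcal V]$ and centroid $\bar\zeta\in B$. In Steps 1 and 2, $F$ and $Z$ are computed from $u$. If $\Psi_0(\zeta-\cdot)>0$ on $B$, Taylor's formula at the centroid gives

$$
|F(\zeta)-A\Psi(\zeta-\bar\zeta)|\le CAw^2, \tag{B.5}
$$

with $C$ independent of $w$. Put $\zeta'=\bar\zeta+\zeta_*$ and

$$
S^-=\{F_0\ge c_0m,\ |F_\perp|\le\tfrac w4F_0\},\qquad S^+=\{F_0\ge\tfrac14c_0m,\ |F_\perp|\le\tfrac w2F_0\}.
$$

*Step 1: location of the new pulse.* Suppose that $F(\zeta)\in S^+$. Then $F_0(\zeta)/A\ge2c_1$, where $c_1=c_0\rho^{d+1}/16$ does not depend on $w$. Since $\Psi_0$ is Lipschitz, $\Psi_0(\zeta-\cdot)\ge c_1$ on $B$ for small $w$. By (B.3) and (B.5), again for small $w$,

$$
|\zeta-\zeta'|\le\frac w2+\frac{2Cw^2}{c_1}\le w .
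$$

Conversely, let $\zeta$ lie in the ball $B'$ of radius $\rho w$ about $\zeta'$. By (B.4) and (B.5), $F_0(\zeta)\ge c_0A$ and $|F_\perp(\zeta)|\le A(c_0w/8+Cw^2)$. So $F(\zeta)\in S^-$ for small $w$. We now fix $w$.

*Step 2: the denominator $Z$.* On $B'$ we have $\partial_t^2Z+\partial_tZ=F_0\ge c_0m$. For fixed $x$, the section of $B'$ is an interval $(t_1,t_2)$ of length at most $1$. In the variable $s=e^{t_1-t}\in[e^{-1},1]$, the inequality gives $\partial_s^2Z\ge c_0m$.

Therefore $\{|\partial_sZ|\le\sqrt\delta\}$ is an interval of length at most $2\sqrt\delta/(c_0m)$. On each of the at most two remaining intervals, $\{|Z|\le3\delta\}$ has measure at most $6\sqrt\delta$. We can thus fix $\delta$, independently of $u$ and $T$, such that $|Z|>3\delta$ on at least half of $B'$. This part of $B'$ has measure at least $m$.

*Step 3: definition of $\Gamma$.* Let $3\sigma>0$ be the distance from $S^-$ to the complement of $S^+$. Take a continuous function $\gamma:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set

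$$
\Gamma(\mathbf z)=\gamma\big(\operatorname{dist}(\Phi(\mathbf z),S^-)/\sigma\big)\,\big(1-\gamma(|Z|/\delta)\big),
$$

with value $0$ when $Z=0$. Choose $\eta_0$ so that replacing $u$ by $v$ changes $F$ by at most $\sigma$ and $Z$ by at most $\delta$.

By Lemma B.3, $\Gamma(\mathbf z(v))$ can be nonzero only where $F(u)\in S^+$, hence only within distance $w$ of $\zeta'$. It equals $1$ where $F(u)\in S^-$ and $|Z(u)|>3\delta$, hence on a set of measure at least $m$. So it is a pulse. Its position is the spatial coordinate of $\bar\zeta$, which is within $w$ of $\bar x$.

*Step 4: definition of $\Gamma_0$.* Set $\Gamma_0(s,z)=\gamma\big(\frac8w|(s-\frac14,\,z/s)|\big)$ for $s>0$, and $\Gamma_0=0$ otherwise. This function is continuous and vanishes for $s\le1/8$. Let $\psi(\bar t)=1/4$.

Where the function in item 2 is nonzero, we have $|x|<w/4$, hence $\chi(x)=1$, hence $|\psi(t)-1/4|<w/4$. On $\{\psi\le1/2\}$, the derivative $\dot\psi=(1-e^{-T})^{-1}-\psi$ lies between $1/2$ and $(1-e^{-T_0})^{-1}$. The function therefore vanishes beyond distance $w$ from $(\bar t,0)$ and equals $1$ within distance $\rho w$. ∎

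Fix $0<\eta\le\eta_0$ such that $\eta\mathcal V\le m/2$ and $C\eta\le\delta/16$, where $C$ is the constant of (B.2) for the vector $\mathbf z$. A *signal at $\bar x$* is a function that vanishes outside $B(\bar x,4)$ and is uniformly within $\eta$ of a pulse at $\bar x$. Every signal satisfies

$$
\|v\|_\infty\le2,\qquad\int|v|\ge m/2. \tag{B.6}
$$

**Proposition B.5.** *There is $\varepsilon_1\in(0,\min(1,\theta/4)]$ for which the following objects exist.*

1. *A network with two inputs and one output, called the* gate. *If both inputs equal the same signal at $\bar x$, the output of every $\varepsilon_1$-run is a signal at some $\bar x'$ with $|\bar x'-\bar x|\le1$. If one input is zero, the output of the exact run is zero.*
2. *Finitely many* seeds *$b_k\in C_c^\infty(B(0,2))$ and numbers $c_k^0$ such that $\sum c_k^0r_k$ is a signal at $0$ whenever each $r_k$ is pointwise an $\varepsilon_1$-response to $\psi b_k$.*

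In item 2 we call the $r_k$ the rates of the *ignition neurons*, and $\sum c_k^0r_k$ their output. These neurons have no incoming connections.

*Proof.* Item 2 follows by applying Lemma B.1 to $\Gamma_0$, with $b_k(x)=\chi(x)\langle\lambda_k,(1,x)\rangle$.

For item 1, use Lemma B.2 to build approximations $\tilde{\mathbf z}$ and $\tilde{\mathbf z}'$ of the feature vectors of the two inputs, by two separate networks. Put $\Gamma_2(\mathbf z,\mathbf z')=\min(\Gamma(\mathbf z),\Gamma(\mathbf z'))$. Take the approximation error at most $\delta/16$, and so small that

$$
|\Gamma_2(\tilde{\mathbf z},\tilde{\mathbf z}')-\Gamma(\mathbf z(v))|\le\eta/4
$$

when both inputs equal $v$.

Apply Lemma B.1 to $\Gamma_2$, with accuracy $\eta/4$, on a ball containing all values of $(\tilde{\mathbf z},\tilde{\mathbf z}')$. This gives numbers $c_k$ and vectors $(\lambda_k,\lambda_k')$ of norm at most $\theta/\delta$. Add neurons with rates $r_k^{11},r_k^{10},r_k^{01}$ and respective potentials

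$$
\langle\lambda_k,\tilde{\mathbf z}\rangle+\langle\lambda_k',\tilde{\mathbf z}'\rangle,\qquad\langle\lambda_k,\tilde{\mathbf z}\rangle,\qquad\langle\lambda_k',\tilde{\mathbf z}'\rangle .
$$

The output is $\sum_kc_k(r_k^{11}-r_k^{10}-r_k^{01})$. Let $\varepsilon_1$ be the smallest of the tolerances obtained so far.

Suppose that both inputs equal a signal $v$ at $\bar x$. Since $\Gamma_2(\cdot,0)=\Gamma_2(0,\cdot)=0$, the output is within $\eta$ of $\Gamma(\mathbf z(v))$. By Lemma B.4, the latter is a pulse at some $\bar x'$ with $|\bar x'-\bar x|\le1$. Outside $B(\bar x,3)$, (B.2) gives $|\tilde{\mathbf z}|,|\tilde{\mathbf z}'|\le\delta/8$. The added potentials are at most $\theta/4$ there, so the output vanishes there. As $B(\bar x,3)\subset B(\bar x',4)$, the output is a signal at $\bar x'$.

If the second input is zero, then $\tilde{\mathbf z}'=0$. In the exact run this gives $r_k^{11}=r_k^{10}$ and $r_k^{01}=0$, so the output vanishes. The case of the first input is symmetric. ∎

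### B.3. From an array of networks to a scalar field

An *array* has finitely many neuron types $i$, and one neuron of each type in every cell $g\in\mathbb Z^d$. The potentials are

$$
y_{i,g}=\psi\,b_{i,g}+\sum_j\sum_{h\in\mathcal E}\kappa_{ij}^h*Gr_{j,g-h}.
$$

Here $\mathcal E\subset\{0,1\}\times\mathbb Z^{d-1}$ is finite and $\kappa_{ij}^h\in C_c^\infty$. If $h_1=0$, we require $\kappa_{ij}^h=0$ unless $j<i$. The seeds $b_{i,g}\in C_c^\infty(B(0,2))$ vanish except in finitely many cells, all with $g_1=0$.

Runs are defined as before, with zero rates for $g_1<0$. A run is *$R$-confined* if there are points $\bar x_n$, with $\bar x_0=0$ and $|\bar x_{n+1}-\bar x_n|\le1$, such that each $r_{i,g}$ with $g_1\ge0$ vanishes outside $B(\bar x_{g_1},R)$.

**Proposition B.6.** *Given an array and $R\ge2$, there are a one-sided kernel $\omega$, a length $\ell>0$ and finite sets $X_i\subset\mathbb R^d$, all independent of the seeds, with the following property. Put*

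$$
a_1=\sum_{i,g}\ \sum_{x'\in X_i}b_{i,g}(\cdot-x'-\ell g),
$$

*and consider the equation*

$$
r(t,x)=\mathcal R\big(t,x,(\psi a_1+\omega*Gr)(t,x)\big) \tag{B.7}
$$

*in one of two cases:*

- *(a) $\mathcal R(t,x,y)=f_0(y)$, and the exact run is $R$-confined;*
- *(b) $\mathcal R$ is Borel, $\mathcal R(t,x,y)$ is always an $\varepsilon$-response to $y$, and every $\varepsilon$-run is $R$-confined.*

*Then (B.7) has exactly one solution that vanishes on some half-space $\{x_1<s\}$. It satisfies*

$$
\int|r|\ge\sum_{i,g}\int|r_{i,g}|
$$

*for the exact run in case (a), and for some $\varepsilon$-run in case (b). In case (a), $r$ has bounded support if only finitely many $r_{i,g}$ are nonzero.*

*Proof. Step 1: preparation.* Use separate types for even and odd values of $g_1$. In each cell the unused types have zero potential and stay silent. We may therefore assume $\kappa_{ii}^h=0$.

Next replace each type by $M$ copies with the same seeds, and connect every copy of $j$ to every copy of $i$ by $\kappa_{ij}^h/M$. In a run of the new array, all copies of a neuron have the same potential. Since responses form an interval, the averages of their rates form a run of the old array. In the exact run the copies coincide.

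From now on we use the new array. Its types are numbered $1,\dots,J$, compatibly with the old order. We take $M$ so large that, in every run and for all indices,

$$
|\kappa_{ij}^h*Gr_{k,g}|\le\frac{\theta}{8|\mathcal E|}. \tag{B.8}
$$

Let all kernels be supported in $B(0,R_1)$, and put $R'=R+2R_1+2$. Suppose that the averaged run is $R$-confined. Then $y_{k,g}$, and hence $r_{k,g}$, vanishes outside $B(\bar x_{g_1},R+R_1+1)$. So the term in (B.8) vanishes outside $B(\bar x_{g_1+h_1},R')$.

*Step 2: placement.* Put $L=2R'+2$, $\Lambda=4^{J+1}$ and $P(i,g)=4^i\mathbf e_1+\Lambda g$. Define

$$
\omega=\sum_{i,j,h}\kappa_{ij}^h\big(\cdot-L[P(i,h)-P(j,0)]\big),\qquad a_1=\sum_{i,g}b_{i,g}\big(\cdot-LP(i,g)\big).
$$

The target has the stated form, with $\ell=L\Lambda$. In each nonzero term of $\omega$, the first coordinate of $P(i,h)-P(j,0)$ is at least $1$. So $\omega$ is one-sided. Two solutions of (B.7) that agree for $x_1<s$ therefore agree for $x_1<s+\delta_\omega$, which proves uniqueness.

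For existence, define a run by recursion on $g_1$ and then on $i$:

$$
r_{i,g}(t,x)=\mathcal R\big(t,\ x+LP(i,g),\ y_{i,g}(t,x)\big).
$$

Its average is $R$-confined by hypothesis. We claim that $r=\sum_{i,g}r_{i,g}(\cdot-LP(i,g))$ solves (B.7).

*Step 3: cross-talk.* Write

$$
\psi a_1+\omega*Gr=\sum_{P\in\mathbb Z^d}U_P(\cdot-LP).
$$

Here $U_P$ collects the seed term placed at $P$, if there is one, and all terms $\kappa_{ij}^h*Gr_{k,g}$ with $i\ne j$ and

$$
P=(4^i-4^j+4^k)\,\mathbf e_1+\Lambda(g+h).
$$

The numbers $4^i-4^j+4^k$ and $4^l$ all lie in $(-4^J,2\cdot4^J)$, an interval of length less than $\Lambda$. So $P$ determines both $g+h$ and $4^i-4^j+4^k$. A sum of at most three powers of $4$ determines its exponents with multiplicity. This leaves two cases.

- If $P=P(l,g')$ for some neuron $(l,g')$, then $4^i+4^k=4^j+4^l$. As $i\ne j$, this forces $i=l$ and $k=j$. Hence $U_P=y_{l,g'}$.
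- For any other $P$, each contributing triple has $j\notin\{i,k\}$. Two such triples satisfy $4^i+4^k+4^{j'}=4^{i'}+4^{k'}+4^j$, which forces $j=j'$ and $\{i,k\}=\{i',k'\}$. So $U_P$ has at most $2|\mathcal E|$ terms, and $|U_P|\le\theta/4$ by (B.8).

*Step 4: disjoint supports.* For $U_P\neq0$, let $n(P)$ be the first coordinate of the cell determined by $P$. Then $U_P(\cdot-LP)$ vanishes outside $B(LP+\bar x_{n(P)},R')$. If $n(P)\ne n(P')$, then

$$
|P-P'|\ge4^J\big(4|n(P)-n(P')|-3\big)\ge|n(P)-n(P')|.
$$

For any $P\ne P'$, the centers of the two balls are thus at least $(L-1)|P-P'|>2R'$ apart. So the balls are disjoint, and all the sums above are locally finite.

Since $\mathcal R(t,x,y)=0$ for $y\le\theta/4$, the right side of (B.7) equals $r_{i,g}(\cdot-LP(i,g))$ on the ball of $P(i,g)$, and it vanishes everywhere else. This proves the claim.

The centers have first coordinates bounded below, so $r$ vanishes on a half-space. The inequality for $\int|r|$ follows from disjointness and from the triangle inequality for the averages. The last assertion follows from the definition of $r$. ∎
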